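# Velocity Regularity for Flow Matching Beyond the Tube: A Sharp Moment Threshold on Manifold-Concentrated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For a density on a compact manifold, smoothed by Gaussian noise of scale $\sigma$, Xu, Yu and Fukumizu bounded the Jacobian of the flow-matching velocity by the inverse effective noise scale and described its tangential and normal blocks. Their late-time bounds hold in a thin tube and do not control trajectories that are slow to enter it. We remove this restriction.

We first extend both pointwise theorems to $C^{1,1}$ manifolds and Hölder densities. They then hold up to the reach, which is the optimal radius, and on a wider region that carries most of the mass in every ambient dimension.

Our main result concerns the Grönwall factor accumulated by all expanding directions along an entire trajectory. Its moments of order $p<1$ are bounded independently of $\sigma\in[0,1]$ and of the ambient dimension. The threshold is exact for every closed manifold in the model: the first moment diverges as $\sigma\to0$, and higher moments are $\exp(\Theta(\sigma^{-2}))$. As an application we obtain a stability bound for arbitrary perturbed paths, uniform in $\sigma$, with a Hölder exponent that cannot be increased.

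## 1 Introduction

Flow matching (FM) [1, 15] produces a sample by integrating a velocity field $v_t$ from a Gaussian initial point. A standard model for low-dimensional data is
$$\nu_\sigma=(f\,\mathrm{Vol}_{\mathcal M})*\mathcal N(0,\sigma^2I_d),$$
where $\mathcal M\subset\mathbb R^d$ is a compact $k$-dimensional manifold of reach $\tau$. The effective noise scale at time $t$ is $\sigma_t=((1-t)^2+t^2\sigma^2)^{1/2}$. We ask: *how much expansion does the velocity Jacobian produce over a whole trajectory as $\sigma\to0$?*

The question matters because error bounds for FM contain the factor $\exp(\int_0^1L_t\,dt)$, with $L_t$ a Lipschitz or one-sided Lipschitz constant [3]. Taking the supremum over space gives only $\exp(O(\sigma^{-2}))$ for the population field.

**The localization bottleneck.** Xu, Yu and Fukumizu [21] assume that $\mathcal M$ is $C^3$ and that $\log f$ is $C^2$. Their Theorem 3.2 gives $\|\nabla v_t\|\le C/\sigma_t$ on a tube of radius less than $\tau/4$. Their Theorem 4.4 gives mild tangential growth and normal contraction on such a tube, during a time window of length $O(\sigma)$.

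Two difficulties remain. First, the noise has length about $\sigma_t\sqrt d$, so a Euclidean tube carries little mass when $d$ is large. Second, some trajectories linger near the medial axis, where the bounds fail. The stability analysis in [21] therefore assumes a global early-time Lipschitz bound on the learned field, which the population field need not satisfy, and it loses a power of $1/\sigma$.

**What is known off the tube.** Stéphanovitch [18] proves time-integrable one-sided bounds for weakly log-concave targets. In his Section 5.2 he explains that a supremum over space is unsuitable for manifolds, and asks for distribution-weighted or trajectory-wise estimates instead. Wan et al. [20] prove that trajectories converge to supports of positive reach. We know of no earlier bound on moments of the accumulated Grönwall factor for general manifolds that is uniform in $\sigma$.

**Our contributions: wide-tube regularity and a global moment threshold.** All upper bounds below have constants independent of $d$ and $\sigma$, and they include $\sigma=0$.

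1. **Pointwise bounds** (Sections 3–4). The bound $C/\sigma_t$ needs only positive reach and a density bounded above and below. It holds for every radius below $\tau$ and for no radius above $\tau$. For Hölder densities, a two-sided anisotropic bound holds for all $t\in[1/2,1)$. Both results hold on *wide tubes*, whose mass does not deteriorate with $d$.

2. **Main theorem** (Section 5). Let $X_t$ be the population trajectory, and put
$$\Lambda_\sigma=\int_0^1\operatorname{tr}\big(\nabla v_t(X_t)-I\big)_+\,dt ,$$
where $B_+$ is the positive part of a symmetric matrix $B$. The Grönwall factor along the trajectory is at most $e^{1+\Lambda_\sigma}$. For every manifold and density in the model,
$$\sup_{0<\sigma\le1}\mathbb E\,e^{p\Lambda_\sigma}<\infty\quad\Longleftrightarrow\quad p<1 .$$

3. **Stability** (Section 6). Every perturbed path stays within $K\delta$ of the population trajectory, where $\delta$ is its total defect. The factor $K$ depends only on the initial point and has bounded moments of every order below one.

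**Organization.** Section 2 introduces the model and the wide tubes. Sections 3–6 state the results, and Section 7 discusses their limits. Appendix A reviews related work. Appendices B–E contain the full proofs.

## 2 Setup and wide tubes

### 2.1 Geometric model

**Assumption 1** (Manifold). $\mathcal M\subset\mathbb R^d$ is a compact $C^1$ submanifold without boundary, of dimension $k\ge1$, diameter $D$ and reach $\tau>0$.

Positive reach is equivalent here to $C^{1,1}$ regularity [14]. We do not assume connectedness. Write $P_T(y)$ and $P_N(y)$ for the projections onto $T_y\mathcal M$ and $N_y\mathcal M$, and $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms. We use three known facts, valid for $y,y'\in\mathcal M$.

- **(G1)** $|P_N(y)(y'-y)|\le|y'-y|^2/(2\tau)$. For $r<\tau$, the nearest-point map $\pi$ is Lipschitz on $\{\operatorname{dist}(\cdot,\mathcal M)\le r\}$ [10, Theorems 4.18 and 4.8(8)].
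- **(G2)** $\|P_T(y)-P_T(y')\|\le2|y-y'|/\tau$. This follows from [14, Theorem 4] and [4, Theorem 1].
- **(G3)** A patch of $\mathcal M$ containing $\mathcal M\cap B(y,\tau/16)$ is a $C^1$ graph $a\mapsto y+a+\varphi(a)$ over $\{a\in T_y\mathcal M:|a|<\tau/16\}$ [14, Theorem 1]. By (G1) and (G2), $|\varphi(a)|\le|a|^2/\tau$ and $\|D\varphi(a)\|\le5|a|/\tau$.

**Assumption 2** (Density). $\mu=f\,\mathrm{Vol}_{\mathcal M}$ is a probability measure with $0<f_{\min}\le f\le f_{\max}$.

**Assumption 3** (Hölder continuity). $|f(y)-f(y')|\le L_f|y-y'|^\beta$ for some $\beta\in(0,1]$.

Unless we say otherwise, constants $c,C>0$ depend only on $k,\tau,D,f_{\min},f_{\max}$, and on $L_f,\beta$ when Assumption 3 is used. Further dependence is shown by a subscript. By (G3), for $y\in\mathcal M$,
$$\mu(B(y,r))\le Cr^k\quad(r>0),\qquad \mu(B(y,r))\ge cr^k\quad(0<r\le2).\tag{1}$$
In particular, $Cr^{-k}$ balls of radius $r\le1$ cover $\mathcal M$.

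### 2.2 Flow matching

Fix $\sigma\in[0,1]$. Let $Y\sim\mu$ and the standard Gaussian vectors $\xi,\xi'$ be independent. For $t<1$ the population velocity is
$$v_t(x)=\mathbb E\big[Y+\sigma\xi'-\xi\ \big|\ (1-t)\xi+t(Y+\sigma\xi')=x\big].$$
We write $X_t$ for the solution of $\dot X_t=v_t(X_t)$ with $X_0\sim\mathcal N(0,I)$. Define
$$m_\varepsilon(z)=\mathbb E[Y\mid Y+\varepsilon\xi=z],\qquad A_\varepsilon(z)=\nabla m_\varepsilon(z)=\varepsilon^{-2}\operatorname{Cov}(Y\mid Y+\varepsilon\xi=z),$$
$$\varepsilon_t=\frac{\sigma_t}{t},\qquad \omega_t=\frac{1-t}{t\sigma_t^2},\qquad \alpha_t=\frac{\dot\sigma_t}{\sigma_t}=\frac1t-\omega_t .$$
Given $Y=y$, Gaussian conditioning yields the velocity $y+\alpha_t(x-ty)$. Averaging over the posterior gives the known identities [11, 21]
$$v_t(x)=\alpha_tx+t\omega_t\,m_{\varepsilon_t}(x/t),\qquad \nabla v_t(x)=\alpha_tI+\omega_tA_{\varepsilon_t}(x/t).\tag{2}$$
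Note that $\sigma_t\le1$, $|\alpha_t|\le2/\sigma_t$, and $1-\alpha_t=\omega_t(1-\sigma_t^2)\ge0$.

All values of $\sigma$ are described by one flow. For $s\ge0$, let $\bar m_s(w)$ and $\Sigma_s(w)$ be the mean and covariance of the probability measure proportional to
$$\exp\big(s\langle w,y\rangle-s^2|y|^2/2\big)\,\mu(dy).\tag{3}$$

**Lemma 2.1** (Change of clock). *The equation $\partial_sW_s=\bar m_s(W_s)$, $W_0=\mathrm{id}$, defines diffeomorphisms of $\mathbb R^d$, and $X_t=\sigma_tW_{t/\sigma_t}(X_0)$. With $\varepsilon=e^{-u}$, the point $Z_u=\varepsilon W_{1/\varepsilon}(X_0)$ has the law of $Y+\varepsilon\xi$ and solves*
$$\partial_uZ_u=m_\varepsilon(Z_u)-Z_u .\tag{4}$$
*For $u=-\log\varepsilon_t$ we have $X_t=tZ_u$ and $du=\omega_t\,dt$.*

Whenever $u$ is the time variable, $\varepsilon$ means $e^{-u}$. The interval $0<t<1$ corresponds to $-\infty<u<\log(1/\sigma)$.

### 2.3 Tube localization

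The posterior sees a displacement only through its inner products with chords of $\mathcal M$. This suggests the seminorm
$$|w|_\varepsilon=\sup_{y,y'\in\mathcal M}\max\left\{\frac{|\langle w,y'-y\rangle|}{|y'-y|+\varepsilon},\ \frac{2\tau\,|\langle w,P_N(y)(y'-y)\rangle|}{|y'-y|^2+\varepsilon^2}\right\}\tag{5}$$
and the *wide tube*
$$\mathcal T_\varepsilon(r)=\{y+n:\ y\in\mathcal M,\ n\in N_y\mathcal M,\ |n|_\varepsilon\le r\}.$$
By (G1), $|w|_\varepsilon\le|w|$. Hence $\mathcal T_\varepsilon(r)$ contains the Euclidean tube of radius $r$.

**Lemma 2.2** (Localization without the ambient dimension). *Under Assumptions 1–2, let $\varepsilon_t\le1$ and $\eta\in(0,1)$. With probability at least $1-\eta$,*
$$X_t/t\in\mathcal T_{\varepsilon_t}\Big(C\varepsilon_t\sqrt{\log\big(e/(\varepsilon_t\eta)\big)}\Big).$$

The corresponding radius in [21, Lemma 2.3] is of order $\sigma_t\sqrt d$. The idea of removing $d$ through Gaussian suprema over chords is due to Azangulov, Deligiannidis and Rousseau [2]. The second-order term in (5) is what identifies the tangential covariance.

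## 3 Velocity Lipschitz regularity

**Proposition 3.1** (Posterior moments). *Under Assumptions 1–2, let $r<\tau$ and $\varepsilon\le2$. Let $z=y+n$ with $y\in\mathcal M$, $n\in N_y\mathcal M$ and $|n|_\varepsilon\le r$. Then*
$$\mathbb E\big[|Y-y|^j\,\big|\,Y+\varepsilon\xi=z\big]\le C_r\varepsilon^j,\qquad 1\le j\le4 .$$
*Moreover, the derivative of $m_\varepsilon$ along (4), namely $\mathcal Dm=-\varepsilon\partial_\varepsilon m_\varepsilon+A_\varepsilon(m_\varepsilon-z)$, satisfies $|\mathcal Dm|\le C_r\varepsilon$ at $z$.*

**Theorem 3.2** (Velocity Jacobian bound up to the reach).

*(i) Under Assumptions 1–2, for every $r<\tau$, $\sigma\in[0,1]$ and $t\in(0,1)$,*
$$\|\nabla v_t(x)\|\le C_r/\sigma_t\qquad\text{whenever }x/t\in\mathcal T_{\varepsilon_t}(r).$$

*(ii) Conversely, let $\mu$ be any compactly supported probability measure. Suppose that $\sigma_t\|\nabla v_t(x)\|$ is bounded over all $\sigma\in(0,1]$, $t\in(0,1)$ and $x$ with $\operatorname{dist}(x/t,\operatorname{supp}\mu)<r$. Then $\operatorname{supp}\mu$ has reach at least $r$.*

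Part (i) contains the late-time statement of [21, Theorem 3.2], whose hypotheses place $x/t$ within $\tau/2$ of $\mathcal M$. For $t$ bounded away from one, a global bound follows directly from (2). Part (ii) shows that positive reach is necessary.

## 4 Anisotropic velocity structure

**Proposition 4.1** (Covariance blocks). *Add Assumption 3 to the hypotheses of Proposition 3.1. With $A=A_\varepsilon(z)$ and projections taken at $y$,*
$$\|P_TAP_T-P_T\|_*\le C_r(|n|_\varepsilon+\varepsilon^\beta),\qquad\|P_TAP_N\|_*\le C_r\varepsilon,\qquad\|P_NAP_N\|_*\le C_r\varepsilon^2 .$$

*Proof sketch.* We compare the rescaled posterior moments with those of a Gaussian on $T_y\mathcal M$. No expansion of the density is differentiated, so no further smoothness is needed. See Appendix C. □

Let $\lambda_N(t)=-\alpha_t=((1-t)-t\sigma^2)/\sigma_t^2$ be the flat normal rate of [21].

**Theorem 4.2** (Two-sided anisotropic bound). *Under Assumptions 1–3, let $r<\tau$, $\sigma\in[0,1]$ and $t\in[1/2,1)$. Let $x=t(y+n)$ with $y\in\mathcal M$, $n\in N_y\mathcal M$ and $|n|_{\varepsilon_t}\le r$. For every $\zeta=\zeta_T+\zeta_N\in T_y\mathcal M\oplus N_y\mathcal M$,*
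$$\Big|\langle\zeta,\nabla v_t(x)\zeta\rangle-\frac{|\zeta_T|^2}{t}+\lambda_N(t)|\zeta_N|^2\Big|\le C_r\Big(\sigma_t^{\beta-1}+\frac{|n|_{\varepsilon_t}}{\sigma_t}\Big)|\zeta_T|^2+C_r\frac{1-t}{\sigma_t}|\zeta_N|^2 .$$

On the time window of [21, Theorem 4.4] one has $\lambda_N\ge1/4$. Then $\omega_t\le\lambda_N+2\le9\lambda_N$, so $(1-t)/\sigma_t\le9\sigma_t\lambda_N$. For $\beta=1$, $r\le\tau/4$ and small $\sigma$ we obtain
$$\langle\zeta,\nabla v_t(x)\zeta\rangle\le C(1+r/\sigma_t)|\zeta_T|^2-\tfrac12\lambda_N(t)|\zeta_N|^2 .$$
This recovers that theorem, up to the constants in its tangential envelope, with the mixed term absorbed.

## 5 Expansion along whole trajectories

We now drop all localization. The quantity $\Lambda_\sigma$ from the introduction counts every expanding direction and gives no credit for contraction. For $\sigma>0$, the sampling map $\Phi_\sigma:X_0\mapsto X_1$ satisfies
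$$\|D\Phi_\sigma(X_0)\|\le\exp\int_0^1\lambda_{\max}\big(\nabla v_t(X_t)\big)\,dt\le e^{1+\Lambda_\sigma}.\tag{6}$$

**Theorem 5.1** (Sharp moment threshold). *Under Assumptions 1–3, the following hold.*

*(i) For all $\sigma\in[0,1]$ and $\ell\ge0$,*
$$\mathbb P(\Lambda_\sigma>\ell)\le C\exp\big(-\ell+C\sqrt\ell\,\big).$$
*In particular $\mathbb Ee^{p\Lambda_\sigma}\le C_p$ for $0<p<1$, uniformly in $\sigma$ and $d$.*

*(ii) $\mathbb Ee^{\Lambda_\sigma}\to\infty$ as $\sigma\downarrow0$, and $\mathbb Ee^{\Lambda_0}=\infty$.*

*(iii) For $p>1$,*
$$\frac{(p-1)\tau^2}{64}\le\liminf_{\sigma\downarrow0}\sigma^2\log\mathbb Ee^{p\Lambda_\sigma}\le\limsup_{\sigma\downarrow0}\sigma^2\log\mathbb Ee^{p\Lambda_\sigma}\le\frac{pD^2}{2}.$$

*Proof sketch.* The field $\bar m_s$ has a positive semidefinite Jacobian. The expansion down to noise level $\varepsilon_0$ is therefore at most $\det DW_{1/\varepsilon_0}$. A change of variables and an inequality of McMullen and Vitale bound the mean of this determinant by $e^{C/\varepsilon_0}$.

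Except with probability $Ce^{-c/\varepsilon_0^2}$, the trajectory is then trapped in a shrinking wide tube, where only bounded further expansion occurs. Taking $\varepsilon_0^{-2}$ proportional to $\ell$ gives (i).

The lower bounds are topological. At every late time, the image of a cone over $\mathcal M$ must still meet each normal sphere that links $\mathcal M$. A fixed amount of area is thus carried by trajectories of vanishing probability. See Appendix D. □

Parts (ii) and (iii) concern all expanding directions together. The next example shows that no exponent above one is available in general even for the smallest quantity in (6), and even on a connected analytic manifold.

**Proposition 5.2.** *Let $\mu$ be uniform on the ellipsoid $\{(y',y_d)\in\mathbb R^k\times\mathbb R:|y'|^2/4+y_d^2=1\}$. For every $p>1$ and all sufficiently small $\sigma$,*
$$\mathbb E\|D\Phi_\sigma(X_0)\|^p\ge\exp(c_p/\sigma^2).$$

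## 6 Application: stability

A *path* is a continuous map $\widehat X:[0,1]\to\mathbb R^d$ that is locally absolutely continuous on $[0,1)$. Its *defect* is
$$\delta=|\widehat X_0-X_0|+\int_0^1\big|\dot{\widehat X}_t-v_t(\widehat X_t)\big|\,dt .$$
For a learned ODE started at $X_0$, this is $\int_0^1|\widehat v_t-v_t|(\widehat X_t)\,dt$. Let $K_\sigma(X_0)\in[0,\infty]$ be the least constant such that
$$\sup_{t<1}|\widehat X_t-X_t|\le K_\sigma(X_0)\,\delta\qquad\text{for every path }\widehat X .$$

**Theorem 6.1** (Pathwise stability). *Under Assumptions 1–3, for all $\sigma\in[0,1]$ and $\ell\ge0$,*
$$\mathbb P(K_\sigma>e^\ell)\le C\exp\big(-\ell+C\sqrt\ell\,\big).$$
*In particular $\mathbb EK_\sigma^p\le C_p$ for $0<p<1$.*

**Corollary 6.2** (Wasserstein stability). *Under Assumptions 1–3, let $1\le j<\infty$, $j\le q\le\infty$ and $0<\vartheta<1/(1+1/q)$. Every random path with $\|\delta\|_{L^q}\le1$ satisfies*
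$$\mathrm W_j^j\big(\mathcal L(\widehat X_1),\nu_\sigma\big)\le C_{j,q,\vartheta}\,\|\delta\|_{L^q}^{\vartheta}.$$

**Proposition 6.3** (Sharpness). *Let $\mu$ be uniform on the two unit spheres centred at $\pm2e_d$, and let $\sigma=0$. Then $\mathbb EK_0=\infty$, and the conclusion of Corollary 6.2 fails for every $\vartheta>1/(1+1/q)$.*

Thus a uniformly small defect produces an almost proportional $\mathrm W_1$ error, however small $\sigma$ is. No Lipschitz bound on the learned field and no early coupling budget is needed.

## 7 Discussion

The rare trajectories that stay far from the manifold determine the moment threshold. They are harmless for every moment below one. Above one, they restore the ambient scale $\exp(\Theta(\sigma^{-2}))$ on every manifold in the model.

There are three limitations. First, we have not optimized the dependence of the constants on $k$. Second, the defect is measured along the perturbed path, as is the forcing term in [21]. Relating it to the training loss requires information about the estimator, and we claim no statistical rate. Third, [21, Lemma D.3] bounds the mixed block by $O(\sigma_t)$ under stronger smoothness. Our assumptions give only $O(1)$ for this block, which suffices for Theorem 4.2.

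We do not know whether $\mathbb E\|D\Phi_\sigma(X_0)\|$ itself stays bounded as $\sigma\to0$.

## A Related work

The closest work is [21]. We take from it the model, the reduction to a static denoising problem, and the strategy of bounding the Jacobian through the posterior covariance. Other pointwise small-noise estimates for the score Hessian appear in [17] and, near boundaries and corners, in [6]. Posterior concentration independent of $d$, with logarithmic factors, is proved in [2].

Kumar, Wang and Lin [13] derive statistical rates from a global one-sided bound of order $(1-t)^{-1+a}$, with $a>0$. By Theorem 5.1(ii), no time-integrable bound of this kind holds on all of $[0,1)\times\mathbb R^d$ in our model at $\sigma=0$. Theorem 4.2 provides one on wide tubes of radius $O(\sigma_t^\beta)$.

Attraction to Euclidean neighborhoods of the data, and absorption by them, are studied in [20, 7]. Zhang [22] exploits the slow variation of the posterior mean along terminal trajectories. Lemma D.2 builds on both ideas and applies to wide tubes and perturbed paths. Cont [8] proves logarithmic stability estimates with early stopping, under Sobolev regularity and compression bounds.

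Mikulincer and Shenfeld [16] give sharp worst-case Lipschitz bounds for heat-flow maps onto Gaussian mixtures, and Lipschitz bounds for inverse maps. De Philippis and Shenfeld [9] control volume along such flows through trace bounds. Lemma D.1 combines this viewpoint with Vitale's Gaussian form [19] of McMullen's inequality for the Wills functional.

## B Tube localization proofs

*Proof of Lemma 2.1.* The field $\bar m_s$ is smooth and bounded, and $\nabla\bar m_s=s\Sigma_s$ with $\operatorname{tr}\Sigma_s\le D^2$. It therefore generates a global flow of diffeomorphisms.

Let $\gamma$ be the standard Gaussian density. The density $g_s(w)=\int\gamma(w-sy)\,\mu(dy)$ satisfies $\partial_sg_s+\operatorname{div}(g_s\bar m_s)=0$. Hence $g_s(W_s)\det DW_s=\gamma$, and $W_s(X_0)$ has the law of $sY+\xi$.

The other statements follow from (2), the identity $\bar m_s(w)=m_{1/s}(w/s)$, and $\frac d{dt}\log(t/\sigma_t)=\omega_t$. □

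Put $\mathsf d_\varepsilon(z)=\min_{y\in\mathcal M}|z-y|_\varepsilon$. This function is $1$-Lipschitz in $z$. It is also continuous in $\varepsilon$, because $|w|_\varepsilon\le|w|_{\varepsilon'}\le(\varepsilon/\varepsilon')^2|w|_\varepsilon$ for $\varepsilon'\le\varepsilon$.

**Lemma B.1.** *Let $y_\star\in\mathcal M$ be any Euclidean nearest point to $z$. Then $z-y_\star\in N_{y_\star}\mathcal M$. Moreover $|y_\star-y|\le2|z-y|_\varepsilon+\varepsilon$ for every $y\in\mathcal M$, and*
$$|z-y_\star|_\varepsilon\le3\,\mathsf d_\varepsilon(z)+\varepsilon .$$

*Proof.* Normality is the first-order condition for the minimum. Put $l=|y_\star-y|$ and $r=|z-y|_\varepsilon$. Since $|z-y_\star|\le|z-y|$,
$$l^2\le2\langle z-y,y_\star-y\rangle\le2r(l+\varepsilon).$$
This forces $l\le2r+\varepsilon$. Finally $|z-y_\star|_\varepsilon\le r+l$, and we minimize over $y$. □

To treat all smaller scales at once, define
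$$[w]_\varepsilon=\sup_{0<\varepsilon'\le\varepsilon}(\varepsilon'/\varepsilon)^{1/2}|w|_{\varepsilon'} .$$
This is a seminorm, and $|w|_\varepsilon\le[w]_\varepsilon\le|w|$.

**Lemma B.2.** *For $\varepsilon\le1$ we have $\mathbb E[\xi]_\varepsilon\le C\sqrt{\log(e/\varepsilon)}$. Consequently, for $a\ge0$,*
$$\mathbb P\big([\xi]_\varepsilon>C\sqrt{\log(e/\varepsilon)}+a\big)\le e^{-a^2/2}.$$

*Proof.* By (5), $|\xi|_\varepsilon$ is the supremum of $|\langle\xi,\cdot\rangle|$ over two subsets of the unit ball. Each is the image of $\mathcal M\times\mathcal M$ under a quotient $U/V$. By (G2), $U$ and $V$ are $C$-Lipschitz. Also $|U|\le V$ and $V\ge\varepsilon^2$, so the quotient is $C\varepsilon^{-2}$-Lipschitz.

By (1), the covering numbers of these sets at radius $\eta\le1$ are at most $(C/(\varepsilon^2\eta))^{2k}$. Dudley's entropy bound [5, Chapter 13] gives $\mathbb E|\xi|_\varepsilon\le C\sqrt{\log(e/\varepsilon)}$. The bound on the mean now follows from
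$$[\xi]_\varepsilon\le\sum_{i\ge0}2^{-i/2}|\xi|_{2^{-i-1}\varepsilon}.$$
The tail bound is Gaussian concentration for a $1$-Lipschitz function [5, Theorem 5.6]. □

*Proof of Lemma 2.2.* By Lemma B.1, $Y+\varepsilon\xi\in\mathcal T_\varepsilon(3\varepsilon|\xi|_\varepsilon+\varepsilon)$. Apply Lemmas 2.1 and B.2. □

## C Velocity Lipschitz and Jacobian proofs

In this appendix constants may depend on $r<\tau$. For $y'\in\mathcal M$ put
$$h=\frac{y'-y}{\varepsilon},\qquad\psi=\frac{\langle n,y'-y\rangle}{\varepsilon^2},\qquad\theta=\frac{|n|_\varepsilon}{\tau}\le\frac r\tau<1 .$$
The posterior at $z=y+n$ is proportional to $e^{-|h|^2/2+\psi}\mu(dy')$. Since $n$ is normal at $y$, (5) gives
$$|\psi|\le\tfrac\theta2(1+|h|^2),\qquad\text{so}\qquad e^{-1/2-|h|^2}\le e^{-|h|^2/2+\psi}\le e^{1/2-c|h|^2}.\tag{7}$$

*Proof of Proposition 3.1.* Use (1) and (7). Integrating over $|h|\le1$ for the lower bound, and summing over the shells $i\le|h|<i+1$ for the upper bound, we get
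$$\int e^{-|h|^2/2+\psi}d\mu\ge c\varepsilon^k,\qquad\int|h|^je^{-|h|^2/2+\psi}d\mu\le C\varepsilon^k\quad(0\le j\le4).\tag{8}$$
This proves the moment bounds.

Write $m=m_\varepsilon(z)$, and let $\bar h$ be the posterior mean of $h$. Applying $-\varepsilon\partial_\varepsilon+(m-z)\cdot\nabla_z$ to the log-likelihood $-|z-y'|^2/(2\varepsilon^2)$ gives
$$-\varepsilon^{-2}\langle z-y',m-y'\rangle=\psi+\langle h,\bar h-h\rangle-\langle n,\bar h\rangle/\varepsilon .$$
The last term does not depend on $y'$. Therefore
$$\mathcal Dm=\varepsilon\operatorname{Cov}\big(h,\ \psi+\langle h,\bar h-h\rangle\big),$$
which is $O(\varepsilon)$ by (7) and (8). □

*Proof of Theorem 3.2.* (i) For $t\le1/2$ we have $\omega_t\|A_{\varepsilon_t}\|\le D^2t(1-t)/\sigma_t^4\le4D^2$ everywhere. For $t\ge1/2$ we have $\varepsilon_t\le2$ and $\omega_t\le2/\sigma_t$, and Proposition 3.1 gives $\|A_{\varepsilon_t}(x/t)\|\le C$. In both cases the claim follows from (2).

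(ii) Identity (2) holds for every compactly supported $\mu$. Take $t=1/(1+\sigma)$, so that $\varepsilon_t=\sqrt2\sigma$ and $\omega_t\sigma_t\ge1/\sqrt2$. The hypothesis then gives $\|A_\varepsilon\|\le B$ on the open tube of radius $r$, for some $B$ and all $\varepsilon\le\sqrt2$.

The function
$$F_\varepsilon(z)=\varepsilon^2\log\int e^{(\langle z,y\rangle-|y|^2/2)/\varepsilon^2}\mu(dy)$$
has Hessian $A_\varepsilon$. As $\varepsilon\to0$ it converges pointwise to $F(z)=\max_{y\in\operatorname{supp}\mu}(\langle z,y\rangle-|y|^2/2)$. For $z$ in the tube and small $a$, it follows that
$$F(z+a)+F(z-a)-2F(z)\le B|a|^2 .$$
If $y$ and $y'$ are both nearest points to $z$, the left side is at least $\langle a,y-y'\rangle$. Hence $y=y'$. □

*Proof of Proposition 4.1.* Put $a=P_Th$, and let $Q(a)$ be a monomial of degree at most two in orthonormal coordinates on $T_y\mathcal M$. We claim that
$$\varepsilon^{-k}\int Q(a)e^{-|h|^2/2+\psi}d\mu=f(y)\int_{\mathbb R^k}Q(a)e^{-|a|^2/2}da+O(\theta+\varepsilon^\beta).\tag{9}$$

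Outside the patch in (G3) we have $|h|\ge\tau/(16\varepsilon)$. By (8) with $j\le3$, this region contributes $O(\varepsilon)$. So does the region $|a|\ge\tau/(16\varepsilon)$ in the Gaussian integral.

On the patch, $|h|\le2|a|$ and $|P_Nh|\le\varepsilon|a|^2/\tau$. By (G3) and Assumption 3,
$$\varepsilon^{-k}d\mu=\big(f(y)+O(\varepsilon^\beta|a|^\beta)\big)\,da .$$
The two exponents in (9) differ by at most $C(\varepsilon^2|a|^4+\theta(1+|a|^2))$, and both are at most $1/2-c|a|^2$. The inequality $|e^x-e^{x'}|\le|x-x'|e^{\max(x,x')}$ now gives (9).

Dividing by the normalizer, which (8) bounds below, shows that $\operatorname{Cov}(a)=I_k+O(\theta+\varepsilon^\beta)$. This is the tangential estimate.

By (G1), $|P_Nh|\le\varepsilon|h|^2/(2\tau)$ on all of $\mathcal M$. The posterior mean of $|P_Nh|^2$ is therefore $O(\varepsilon^2)$. The other two estimates follow from $A=\operatorname{Cov}(h)$ and $\|\operatorname{Cov}(U,V)\|_*\le(\mathbb E|U|^2\,\mathbb E|V|^2)^{1/2}$. □

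*Proof of Theorem 4.2.* By (2),
$$\nabla v_t(x)=t^{-1}P_T-\lambda_N(t)P_N+\omega_t(A-P_T).$$
Proposition 4.1 and $2|\zeta_T||\zeta_N|\le|\zeta_T|^2+|\zeta_N|^2$ give
$$|\langle\zeta,(A-P_T)\zeta\rangle|\le C(|n|_{\varepsilon_t}+\varepsilon_t^\beta)|\zeta_T|^2+C\varepsilon_t|\zeta_N|^2 .$$
For $t\ge1/2$ we have $\varepsilon_t\le2\sigma_t$, $\omega_t\le2/\sigma_t$ and $\omega_t\varepsilon_t\le4(1-t)/\sigma_t$. The theorem follows. □

## D Trajectory expansion proofs

### D.1 Expansion before trapping

Define
$$H(s)=\int_0^ss'\operatorname{tr}\Sigma_{s'}(W_{s'}(X_0))\,ds'=\int_{-\infty}^{\log s}\operatorname{tr}A_\varepsilon(Z_u)\,du .$$
By Liouville's formula, $H(s)=\log\det DW_s(X_0)$. Also $0\le H(s)\le D^2s^2/2$.

**Lemma D.1.** *$\mathbb Ee^{H(s)}\le e^{Cs}$ for all $s\ge0$.*

*Proof.* Since $\bar m$ takes values in $\operatorname{conv}\mathcal M$, we have $W_s(x)-x\in s\operatorname{conv}\mathcal M$. Changing variables gives
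$$\mathbb Ee^{H(s)}=\int\gamma(W_s^{-1}(w))\,dw\le\int\sup_{y\in\operatorname{conv}\mathcal M}\gamma(w-sy)\,dw=\mathbb E\exp\sup_{y\in\operatorname{conv}\mathcal M}\Big(s\langle\xi,y\rangle-\frac{s^2|y|^2}2\Big).$$
Vitale [19] proved that every bounded centred Gaussian process $(G_y)$ satisfies
$$\mathbb E\exp\sup_y\big(G_y-\tfrac12\mathbb EG_y^2\big)\le\exp\mathbb E\sup_yG_y .$$
It remains to bound $\mathbb E\sup_{y\in\mathcal M}\langle\xi,y\rangle$. For a fixed $y_0\in\mathcal M$ this equals $\mathbb E\sup_{y\in\mathcal M}\langle\xi,y-y_0\rangle$, which is at most $C$ by (5) and Lemma B.2 with $\varepsilon=1$. □

### D.2 Trapping

Call $(\varepsilon,z)$ *regular* if $\varepsilon\le\min(1,\tau/8)$ and $\mathsf d_\varepsilon(z)\le\tau/8$. Lemma B.1 then gives $|z-y_\star|_\varepsilon\le\tau/2$. Propositions 3.1 and 4.1, with $r=\tau/2$, yield
$$|m_\varepsilon(z)-y_\star|+|\mathcal Dm|\le C\varepsilon,\qquad\|A_\varepsilon(z)-P_T(y_\star)\|_*\le C\big(\mathsf d_\varepsilon(z)+\varepsilon^\beta\big).\tag{10}$$

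**Lemma D.2.** *There is a constant $\rho\in(0,\min(1,\tau/16))$ with the following property. Let $\varepsilon_0=e^{-u_0}\le\rho$. Let $\zeta$ be locally absolutely continuous on $[u_0,U)$, with*
$$\zeta'=m_\varepsilon(\zeta)-\zeta+b,\qquad\int_{u_0}^U|b|\le\rho,\qquad[\zeta_{u_0}-y]_{\varepsilon_0}\le\rho\ \text{ for some }y\in\mathcal M .$$
*Then the following hold on $[u_0,U)$.*

*(a) $\mathsf d_\varepsilon(\zeta_u)\le C_1\big(\rho e^{-(u-u_0)/2}+\int|b|\big)\le\tau/16$.*

*(b) The residual $R_u=\zeta_u-m_\varepsilon(\zeta_u)$ satisfies $|R'+R|\le C(\varepsilon+|b|)$ almost everywhere.*

*(c) If $b=0$ and $|\zeta_{u_0}-y|\le\rho$, then $\operatorname{dist}(\zeta_u,\mathcal M)\le\tau/16$.*

*Proof.* The constants in this proof do not depend on $\rho$. Work on the maximal initial interval on which $(\varepsilon,\zeta_u)$ is regular. There
$$R'=-R-\mathcal Dm+(I-A_\varepsilon)b,$$
so (10) gives (b). Variation of constants yields
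$$\big|R_u-e^{-(u-u_0)}R_{u_0}\big|\le C\varepsilon(u-u_0)+C\textstyle\int|b| .\tag{11}$$

At time $u_0$, write $R=(\zeta-y)+(y-y_\star)+(y_\star-m)$. Lemma B.1 and (10) give $[R_{u_0}]_{\varepsilon_0}\le C\rho$. Hence
$$e^{-(u-u_0)}|R_{u_0}|_\varepsilon\le C\rho e^{-(u-u_0)/2}.$$
By (10), $\mathsf d_\varepsilon(\zeta_u)\le|R_u|_\varepsilon+C\varepsilon$. Also $\varepsilon(1+u-u_0)\le C\rho e^{-(u-u_0)/2}$. Together with (11), these prove the first inequality of (a).

Choose $\rho$ so that $2C_1\rho\le\tau/16$. Then $\mathsf d_\varepsilon(\zeta_u)$ cannot reach $\tau/8$, and by continuity the regular interval is all of $[u_0,U)$.

Under the hypotheses of (c), the same decomposition gives $|R_{u_0}|\le C\rho$. By (10) and (11), $\operatorname{dist}(\zeta_u,\mathcal M)\le|R_u|+C\varepsilon\le C\rho$. Decreasing $\rho$ if necessary proves (c). □

For $\varepsilon_0=e^{-u_0}\le\rho$ define the event
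$$\mathcal G(\varepsilon_0)=\Big\{\min_{y\in\mathcal M}[Z_{u_0}-y]_{\varepsilon_0}\le\rho/2\Big\}.$$
Lemmas 2.1 and B.2 give
$$\mathbb P(\mathcal G(\varepsilon_0)^c)\le\mathbb P\big([\xi]_{\varepsilon_0}>\rho/(2\varepsilon_0)\big)\le Ce^{-c_0/\varepsilon_0^2},\qquad c_0=\rho^2/32 .\tag{12}$$
On $\mathcal G(\varepsilon_0)$, the derivative $Z'=-R$ is integrable by (11). Letting $\varepsilon_0\to0$ shows that $Z_u$ converges almost surely. Thus $X_1$ exists and has law $\nu_\sigma$ also when $\sigma=0$, in agreement with [20].

### D.3 The upper bound

*Proof of Theorem 5.1(i).* By (2) and Lemma 2.1,
$$\Lambda_\sigma=\int_{-\infty}^{\log(1/\sigma)}\operatorname{tr}\big(A_\varepsilon(Z_u)-(1-\sigma_t^2)I\big)_+\,du .\tag{13}$$
Recall that $\operatorname{tr}B_+=\max_{0\preceq Q\preceq I}\operatorname{tr}(QB)$ and that $\sigma_t\le\min(1,\varepsilon)$. The integrand is therefore at most $\operatorname{tr}A_\varepsilon$. It is also at most $\|A_\varepsilon-P\|_*+k\varepsilon^2$ for every orthogonal projection $P$ of rank $k$.

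Use the first bound before $u_0$ and the second after $u_0$. On $\mathcal G(\varepsilon_0)$, (10) and Lemma D.2(a) give
$$\Lambda_\sigma\le H(1/\varepsilon_0)+C\int_{u_0}^\infty\big(e^{-(u-u_0)/2}+e^{-\beta u}\big)du\le H(1/\varepsilon_0)+C .$$
By (12), Lemma D.1 and Markov's inequality,
$$\mathbb P(\Lambda_\sigma>\ell)\le Ce^{-c_0/\varepsilon_0^2}+Ce^{-\ell+C/\varepsilon_0}.$$
For $\ell\ge c_0/\rho^2$, take $\varepsilon_0^2=c_0/\ell$. Smaller $\ell$ are covered by enlarging $C$. □

### D.4 The lower bounds

In this subsection constants may depend on $d$ and on $\mathcal M$.

*Proof of Theorem 5.1(ii) and (iii).* Fix $u_0=\log(1/\rho)$, and let $\phi_u$ be the flow of (4) from time $u_0$ to time $u$. Put
$$\Gamma_u(z)=\int_{u_0}^u\operatorname{tr}\big(A_{e^{-u'}}(\phi_{u'}(z))-I\big)_+du',\qquad\Omega=\{\tau/4\le\operatorname{dist}(\cdot,\mathcal M)\le\tau/2\}.$$
We first prove that
$$\mathbb E\big[e^{\Gamma_u(Z_{u_0})}\mathbf 1_\Omega(Z_u)\big]\ge c>0\qquad\text{for all }u\ge u_0 .\tag{14}$$

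*Step 1: linking.* For $y\in\mathcal M$ and $r\in[\tau/4,\tau/2]$, let $S=\{y+n:n\in N_y\mathcal M,\ |n|=r\}$. By (G1), $\pi(y+n)=y$ for normal vectors with $|n|<\tau$. Hence $S\subset\Omega$, and the open normal disc bounded by $S$ meets $\mathcal M$ only at $y$, transversally.

This disc is a closed submanifold of $\mathbb R^d\setminus S$ of codimension $k$. Its mod 2 intersection number with a map $\mathcal M\to\mathbb R^d\setminus S$ is a homotopy invariant [12, Section 5.2]. The number is one for the inclusion and zero for constant maps. So the inclusion of $\mathcal M$ is not null-homotopic in $\mathbb R^d\setminus S$.

*Step 2: area.* Fix $y_0\in\mathcal M$ and let $\mathcal C=\{(1-\eta)y_0+\eta y:y\in\mathcal M,\ \eta\in[0,1]\}$. This cone is $(k+1)$-rectifiable and has finite $\mathcal H^{k+1}$ measure.

Let $|a|\le\rho$. Translate $\mathcal M$ by $a$ and then follow the flow up to time $u$. By Lemma D.2(c), this homotopy stays within $\tau/16$ of $\mathcal M$, so it avoids $S$. Its final map contracts to a point inside $\phi_u(\mathcal C+a)$. By Step 1, $\phi_u(\mathcal C+a)$ must meet $S$.

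This holds for every $y$ and $r$. The Lipschitz map $(\pi,\operatorname{dist}(\cdot,\mathcal M))$ therefore sends $\phi_u(\mathcal C+a)\cap\Omega$ onto $\mathcal M\times[\tau/4,\tau/2]$. Consequently
$$\mathcal H^{k+1}\big(\phi_u(\mathcal C+a)\cap\Omega\big)\ge c .$$

*Step 3: averaging.* A $(k+1)$-dimensional volume element carried by (4) grows at logarithmic rate $\operatorname{tr}(P(A_\varepsilon-I))$, where $P$ projects onto its current tangent plane. This rate is at most $\operatorname{tr}(A_\varepsilon-I)_+$. The area formula gives
$$\int_{\mathcal C}e^{\Gamma_u(z+a)}\mathbf 1_\Omega(\phi_u(z+a))\,d\mathcal H^{k+1}(z)\ge c .$$
Integrating over $|a|\le\rho$ and using Fubini's theorem, we obtain
$$\int_{\mathcal C+\overline B(0,\rho)}e^{\Gamma_u(z)}\mathbf 1_\Omega(\phi_u(z))\,dz\ge c .$$
The density of $Z_{u_0}$ is bounded below on this fixed compact set. This proves (14).

*Step 4: moments.* Since $\mathbb Ee^{|\xi|^2/4}=2^{d/2}$,
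$$\mathbb P(Z_u\in\Omega)\le\mathbb P(\varepsilon|\xi|\ge\tau/4)\le2^{d/2}e^{-\tau^2/(64\varepsilon^2)}.\tag{15}$$
The functions $\Gamma_u$ increase to a limit $\Gamma_\infty$. If $e^{\Gamma_\infty(Z_{u_0})}$ were integrable, (15) would force the left side of (14) to tend to zero. Hence it is not integrable.

By (13), $\Lambda_\sigma\ge\Gamma_{\log(1/\sigma)}(Z_{u_0})$ for $\sigma\le\rho$. Monotone convergence now proves (ii).

For $p>1$, apply Hölder's inequality to (14) at $u=\log(1/\sigma)$. This gives
$$\mathbb Ee^{p\Lambda_\sigma}\ge c^p\,\mathbb P(Z_u\in\Omega)^{1-p},$$
and (15) yields the lower bound in (iii). The upper bound follows from $\Lambda_\sigma\le H(1/\sigma)\le D^2/(2\sigma^2)$. □

*Proof of Proposition 5.2.* Let $\Pi=\mathbb R^k\times\{0\}$. By symmetry, $\bar m_s(\Pi)\subset\Pi$ and $\bar m_s(0)=0$.

On the ellipsoid, $|y|^2=1+\frac34|y'|^2$. At $w=(w',0)$, the weight (3) is therefore proportional to $\exp(\langle w',sy'\rangle-\frac38|sy'|^2)$. Moreover $\mu(|y'|\le r)\asymp r^k$ for $r\le2$. For $|w'|\le1$ and $s\ge1$, summing over shells as in (8) shows that the mean of $|y'|^2$ under (3) is at most $C/s^2$.

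Since $\nabla\bar m_s=s\Sigma_s$, the restriction of $\bar m_s$ to the unit ball of $\Pi$ is $C/(1+s)$-Lipschitz for all $s\ge0$. By Grönwall's inequality, every $x\in\Pi$ with $|x|\le r_\sigma:=(1+1/\sigma)^{-C}$ satisfies
$$|\Phi_\sigma(x)|=\sigma|W_{1/\sigma}(x)|\le\sigma .$$

The set $B=\{x:|\Phi_\sigma(x)|\le1/2\}$ has Gaussian measure at most $\mathbb P(\sigma|\xi|\ge1/2)\le2^{d/2}e^{-1/(16\sigma^2)}$. Put $l=e^{-1/(32\sigma^2)}$. The cylinder $\{|x'|\le r_\sigma\}\times[0,l]$ has Gaussian measure at least $cr_\sigma^kl$, which is much larger. For small $\sigma$, at least half of its vertical segments therefore leave $B$.

On each such segment, $\int_0^l|\partial_d\Phi_\sigma|\ge1/4$. Hölder's inequality gives $\int_0^l|\partial_d\Phi_\sigma|^p\ge4^{-p}l^{1-p}$. Integrating over $x'$ yields $\mathbb E\|D\Phi_\sigma(X_0)\|^p\ge c_pr_\sigma^kl^{1-p}$, which proves the claim. □

## E Stability details

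*Proof of Theorem 6.1.* The function $K_\sigma$ is the supremum of $|\widehat X_t-X_t|/(\delta+\eta)$ over paths, times $t<1$ and $\eta>0$. It is thus lower semicontinuous in $X_0$, and hence measurable.

Fix $\varepsilon_0=e^{-u_0}\le\rho$ and write $H=H(1/\varepsilon_0)$. We show that
$$K_\sigma\le C\varepsilon_0^{-4}e^H\qquad\text{on }\mathcal G(\varepsilon_0).\tag{16}$$
The tail bound then follows from (12) and Lemma D.1 with $\varepsilon_0^2=c_0/\ell$, exactly as in Appendix D.3.

*Step 1: large defects.* Put $b_t=\dot{\widehat X}_t-v_t(\widehat X_t)$, $s=t/\sigma_t$, $w=X_t/\sigma_t$ and $\widehat w=\widehat X_t/\sigma_t$. Then
$$\frac d{dt}(\widehat w-w)=\dot s\,\big(\bar m_s(\widehat w)-\bar m_s(w)\big)+\frac{b_t}{\sigma_t}.\tag{17}$$
Two values of $\bar m_s$ differ by at most $D$. Since $\alpha_t\le1$, we also have $\sigma_t/\sigma_{t'}\le e$ for $t'\le t$. Integrating (17) gives
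$$|\widehat X_t-X_t|\le D+3\delta .\tag{18}$$
To prove (16), it therefore suffices to treat paths with $\delta\le c_1\varepsilon_0^4e^{-H}$, for a small constant $c_1$.

*Step 2: before trapping.* While $\varepsilon_t\ge\varepsilon_0$, we have $\sigma_t\ge\max(1-t,t\varepsilon_0)\ge\varepsilon_0/2$.

Suppose that $s\le1/\varepsilon_0$ and $|w'-w|\le\varepsilon_0^3$. The probability measure (3) at $w'$ has density at most $e^{D\varepsilon_0^2}$ with respect to the one at $w$. Since the mean minimizes the mean squared distance,
$$\operatorname{tr}\Sigma_s(w')\le e^{D\varepsilon_0^2}\operatorname{tr}\Sigma_s(w)\le\operatorname{tr}\Sigma_s(w)+C\varepsilon_0^2 .$$
As long as $|\widehat w-w|\le\varepsilon_0^3$, Grönwall's inequality applied to (17) gives
$$|\widehat w-w|\le\frac{2\delta}{\varepsilon_0}\exp\Big(H+C\varepsilon_0^2\int_0^{1/\varepsilon_0}s\,ds\Big)\le\frac{Ce^H\delta}{\varepsilon_0}.\tag{19}$$
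For small $c_1$ the right side is at most $\varepsilon_0^3/2$. By continuity, (19) holds whenever $\varepsilon_t\ge\varepsilon_0$. If $\sigma\ge\varepsilon_0$, this proves (16).

*Step 3: separation below the noise scale.* Suppose now that $\sigma<\varepsilon_0$, and consider $u_0\le u<U:=\log(1/\sigma)$. Here $t\ge1/2$. The path $\widehat Z_u=\widehat X_t/t$ solves (4) with an added term $\widetilde b$, where $\int|\widetilde b|\,du\le2\delta\le\rho$.

Put $\Delta=\widehat Z-Z$. By (19),
$$|\Delta_{u_0}|\le Ce^H\delta\le\varepsilon_0^4/2\le\rho/2 .$$
Lemma D.2 therefore applies to both $Z$ and $\widehat Z$.

Let $u_1$ be the first time after $u_0$ at which $|\Delta_u|=\varepsilon$, with $u_1=U$ if there is none. Up to $u_1$, every point $z$ of the segment $[Z_u,\widehat Z_u]$ satisfies $\mathsf d_\varepsilon(z)\le\mathsf d_\varepsilon(Z_u)+\varepsilon\le\tau/8$, so it is regular. By (10) and Lemma D.2(a) applied to $Z$,
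$$\frac d{du}|\Delta|\le C\big(e^{-(u-u_0)/2}+\varepsilon^\beta\big)|\Delta|+|\widetilde b| .$$
The coefficient has integral at most $C$. Hence $|\Delta_u|\le Ce^H\delta$ up to time $u_1$.

*Step 4: the remaining time.* If $u_1<U$, then $\varepsilon_1:=e^{-u_1}=|\Delta_{u_1}|\le Ce^H\delta$.

Let $\chi=\widehat R-R$ be the difference of the two residuals. At time $u_1$, (10) bounds $A_\varepsilon$ on the whole segment, so $|\chi_{u_1}|\le C\varepsilon_1$. Lemma D.2(b) gives $|\chi'+\chi|\le C(\varepsilon+|\widetilde b|)$. Variation of constants then yields
$$\int_{u_1}^U|\chi|\,du\le C(\varepsilon_1+\delta).$$
Since $\Delta'=-\chi+\widetilde b$, we conclude that $|\Delta_u|\le C(\varepsilon_1+\delta)\le Ce^H\delta$ on $[u_1,U)$. Together with (18) and (19), this proves (16). □

*Proof of Corollary 6.2.* By the definition of $K_\sigma$ and (18),
$$|\widehat X_1-X_1|\le\min(K_\sigma\delta,D)+3\delta .$$
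Moreover $\min(K_\sigma\delta,D)^j\le D^{j-\vartheta}(K_\sigma\delta)^\vartheta$.

Put $p=\vartheta/(1-\vartheta/q)$. The hypothesis on $\vartheta$ says exactly that $p<1$. Hölder's inequality and Theorem 6.1 give
$$\mathbb E(K_\sigma\delta)^\vartheta\le(\mathbb EK_\sigma^p)^{1-\vartheta/q}\,\|\delta\|_{L^q}^\vartheta\le C_{q,\vartheta}\|\delta\|_{L^q}^\vartheta .$$
Finally, $\mathbb E\delta^j\le\|\delta\|_{L^q}^j\le\|\delta\|_{L^q}^\vartheta$, and $(\widehat X_1,X_1)$ is a coupling of the two laws. □

*Proof of Proposition 6.3.* Reflection in the hyperplane $\{x_d=0\}$ commutes with the flow. No trajectory crosses this hyperplane, so almost surely $X_1$ lies on the sphere on the same side as $X_0$.

The reflected trajectory has defect $2|\langle X_0,e_d\rangle|$ and ends at distance at least $2$ from $X_1$. Hence $K_0\ge1/|\langle X_0,e_d\rangle|$, which is not integrable.

Now fix $\eta\in(0,1/2)$. Let $\widehat X$ be the reflected trajectory when $-\eta<\langle X_0,e_d\rangle<0$, and let $\widehat X=X$ otherwise. Then $\|\delta\|_{L^q}\le2\eta^{1+1/q}$. The upper sphere receives excess mass at least $c\eta$, so $\mathrm W_j^j(\mathcal L(\widehat X_1),\nu_0)\ge c\eta$. Letting $\eta\to0$ rules out every $\vartheta>1/(1+1/q)$. □
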